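\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{A}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Online Convex Optimization with Switching Cost and a Single Gradient:
Order-Optimal Competitive Ratios in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online convex optimization with linear switching cost is studied when the
algorithm sees one value and one gradient of each $M$-smooth cost function. The
optimal order of the competitive ratio was known only on the line. It is shown
to be $\Theta(d+MD)$ on every $d$-dimensional Euclidean convex body of diameter
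$D$, where earlier methods give the product $O(d(1+MD))$. The algorithm is
deterministic and does not know $M$. Matching bounds are also derived for all
$\ell_p$ balls, for stale gradients of globally smooth costs, and for
deterministic algorithms with $k<d$ gradients per round. On the unit interval,
the known guarantee of about $2+M/2$ is reduced to $2+0.172M$.
\end{abstract}

\section{Introduction}
In online convex optimization with switching cost (OCO-S), an algorithm starts
at a point $x_0$ of a convex set $\X\subset\R^d$ and faces convex costs
$f_t:\X\to\R^+$. It picks an action $x_t\in\X$ at each time $t$, aiming to
minimize
\begin{equation}\label{eq:cost}
\sum_{t=1}^T \big(f_t(x_t)+\|x_t-x_{t-1}\|\big).
\end{equation}
The two terms are the hitting cost and the switching cost. The model arose in
data center provisioning \cite{lin}, where $x_t$ describes the active servers
and $d$ can be read as the number of server types. An operator can often measure
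the cost and its slope at the current configuration, but rarely knows all of
$f_t$. We ask how much is lost by having only this measurement.

\subsection{Prior Work}
Suppose first that $f_t$ is fully known before $x_t$ is chosen. For $d=1$, the
optimal competitive ratio is $2$ \cite{bansal,antoniadis}. For general $d$, ratio
$O(d)$ was obtained in \cite{aggt,sellke}, and the functional Steiner point of
Sellke \cite{sellke} achieves $d+1$ in any norm. Christianson
\cite{christianson} recently proved an $\Omega(d)$ lower bound in every norm.
Dimension-free ratios are possible for well-conditioned costs \cite{agg,he},
which we do not assume.

Gradient feedback with strongly convex costs was studied in \cite{senapati}.
Shah, Chandrasekhar and Vaze \cite{shah} considered convex $M$-smooth costs in
the \emph{frugal} setting, with one value and one gradient per round. Their main
theorem is for $\X=[0,1]$ and costs with minimum value zero. It bounds the
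competitive ratio of their algorithm by
\begin{equation}\label{eq:old}
\frac M4+\frac32+\frac12\sqrt{\Big(\frac M2+1\Big)^2+7},
\end{equation}
a quantity larger than $2+M/2$. They also give an $\Omega(M)$ lower bound and
results for stale and noisy gradients, all for $d=1$.

For $d>1$, the closest result is a remark in \cite[Section~4]{sellke}. Running
the functional Steiner point on tangent planes truncated at zero gives ratio
$O(d(1+L))$ for $L$-Lipschitz costs. For $M$-smooth costs on a set of diameter
$D$, the same argument gives $O(d(1+MD))$. The two parameters multiply because
the error of the tangent plane is charged to the movement, which may already be
$d$ times the optimal cost.

This error is quadratic in the step length, so one would like to control the sum
of squared steps as well. Bubeck, Li, Luo and Wei \cite[Theorem~7]{bllw} do so
for a greedy rule for chasing convex sets, but their guarantee does not cover the
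ordinary movement. For \emph{nested} sets, Mart\'inez-Rubio and Guzm\'an
\cite{mg} and Chen, Liang and Wang \cite{clw} average the minimizers of randomly
perturbed, regularized objectives, combining two smoothings from online learning
\cite{alst}. The analysis in \cite{clw} bounds a squared step by the change in
the optimal value. We bring this device to Sellke's work function construction,
which needs no nestedness.

\subsection{Our Contributions}
We show that one deterministic algorithm can keep its movement within $O(d)$
times the optimal cost and its squared Euclidean steps within $O(D)$ times the
optimal cost. This leads to the following results.
\begin{itemize}
\item With one fresh gradient, the optimal competitive ratio on every Euclidean
convex body is $\Theta(d+MD)$. So one gradient is as good as full information,
up to a constant, exactly when $MD=O(d)$.
\item In the $\ell_p$ norm, on the $\ell_p$ ball of radius $R$, the optimal ratio
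is $\Theta(d+\kappa_{p,d}MR)$, where
\begin{equation}\label{eq:kappa}
\kappa_{p,d}=\begin{cases}
\min\{1/(p-1),\ \ln(ed)\}, & 1\le p\le2,\\
d^{1-2/p}, & 2\le p\le\infty.
\end{cases}
\end{equation}
Randomization does not improve either of these two orders.
\item In the setting of \cite{shah}, the bound \eqref{eq:old} is improved to
$2+(3-2\sqrt2)M$.
\item With one stale gradient, the orders in the first two items are unchanged
if the costs are nonnegative and smooth on all of $\R^d$.
\item With $k<d$ gradients per round, the optimal deterministic ratio on the
Euclidean ball of radius $R$ about $x_0$ is $\Theta(d+MR/k^2)$.
\end{itemize}
All hidden constants are universal. The term $\Omega(d)$ in the lower bounds is
obtained by a reduction to \cite{christianson}.

\section{System Model}
Let $\|\cdot\|$ be a norm on $\R^d$ with dual norm $\|\cdot\|_*$. The set $\X$ is
a convex body (compact and convex, with nonempty interior) of diameter $D$. The
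algorithm knows $\X$, the norm and $x_0\in\X$, and it remembers its past
observations. Before choosing $x_t$, it receives one of the following.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Fresh gradient setting:} $f_t(x_{t-1})$ and $\nabla f_t(x_{t-1})$.
\item \textbf{Stale gradient setting:} $f_{t-1}(x_{t-1})$ and
$\nabla f_{t-1}(x_{t-1})$, and nothing at $t=1$.
\item \textbf{Multiple gradient setting:} the value and gradient of $f_t$ at $k$
adaptively chosen points of $\X$.
\end{enumerate}
Settings (a) and (b) are those of \cite{shah}.

Let $C_\A$ be the cost \eqref{eq:cost} of an algorithm $\A$. Let $C_\OPT$ be the
minimum of \eqref{eq:cost} over all action sequences starting from $x_0$. The
competitive ratio $\mu_\A$ is the least $\mu$ such that $C_\A\le\mu C_\OPT$ on all
admissible inputs of every length. For randomized $\A$, the input is fixed in
advance and $C_\A$ is the expected cost.

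We write $s_+=\max\{s,0\}$, and denote the tangent plane of $f_t$ at $q$ by
\[
\bar f_t(x;q)=f_t(q)+\ip{\nabla f_t(q)}{x-q}.
\]

\section{Algorithm}
Fix a \emph{regularizer} $\psi:\X\to\R$ that is $G$-Lipschitz and $1$-strongly
convex with respect to $\|\cdot\|$. The latter means that
\[
\psi((1-s)x+sz)\le(1-s)\psi(x)+s\psi(z)-\tfrac12s(1-s)\|x-z\|^2,\qquad s\in[0,1].
\]
In the Euclidean norm, $\psi(x)=\frac12\|x-x_0\|_2^2$ has $G\le D$.

All settings use one subroutine, the \textbf{Regularized Steiner Point}
(\textbf{RSP}). It has a parameter $\varepsilon\in(0,1]$, and we put
\[
\lambda=(1-\varepsilon)/G,\qquad B=\{v:\|v\|_*\le\varepsilon\}.
\]
It receives continuous convex functions $\ell_n:\X\to\R^+$ one at a time and
returns points $z_n\in\X$.

\begin{algorithm}[h]
\caption{RSP($\varepsilon$)}
\begin{algorithmic}[1]
\State $W_0(x)\gets\|x-x_0\|$, \ $z_0\gets x_0$
\For{$n=1,2,\ldots$}
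\State Receive $\ell_n$
\State $W_n(x)\gets\min_{y\in\X}\{W_{n-1}(y)+\ell_n(y)+\|x-y\|\}$
\State $z_n(v)\gets\arg\min_{x\in\X}\{W_n(x)+\lambda\psi(x)-\ip{v}{x-x_0}\}$
\State Output $z_n\gets\E\,z_n(v)$, where $v$ is uniform in $B$
\EndFor
\end{algorithmic}
\end{algorithm}

The minimizer in line 5 is unique for almost every $v$
(Appendix~\ref{app:ub}). The expectation is an exact integral, so RSP is
deterministic. The work function $W_n(x)$ is the least cost of serving
$\ell_1,\dots,\ell_n$ and ending at $x$.

For $\varepsilon=1$, the point $z_n$ is the functional Steiner point of $W_n$
\cite{sellke}. For $\varepsilon<1$, we shrink the perturbation to make room for
the regularizer. Their slopes add up to at most $1$, the price of moving, so
together they never make an extra move worthwhile. Unless stated otherwise,
$\varepsilon=1/2$.

\section{Fresh Gradient Setting}
The following assumption is in force throughout, with $M>0$.
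\begin{assumption}\label{a1}
Each $f_t:\X\to\R^+$ is differentiable, convex and $M$-smooth, that is,
$0\le f_t(x)-\bar f_t(x;q)\le\frac M2\|x-q\|^2$ for all $x,q\in\X$.
\end{assumption}
The minimum value of $f_t$ need not be zero or known. At time $t$, we give RSP
the function $\ell_t=\bar f_t(\cdot\,;x_{t-1})_+$ and play $x_t=z_t$.

\begin{theorem}\label{thm:ub}
Under A\ref{a1}, in the fresh gradient setting and in any norm,
\[
\mu_{\mathrm{RSP}}\le3d+\max\{3/2,\ 3MG\}.
\]
One can take $G\le D$ for any Euclidean body, and $G\le e^2\kappa_{p,d}R$ for the
$\ell_p$ ball of radius $R$ in the $\ell_p$ norm.
\end{theorem}

The proof uses the optimal value in line 5 as a potential, one for each $v$.
Averaged over the boundary of $B$, its increase pays for the movement at rate
$O(d)$, as in \cite{sellke}. Averaged over the interior, its increase pays for
both $\ell_t(z_t)$ and the squared step, with no factor of $d$. The error of the
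tangent plane is charged to the second average, which makes the bound additive.
The details are in Appendix~\ref{app:ub}.

The next result shows that both terms are needed.

\begin{theorem}\label{thm:lb}
There is a universal $c>0$ such that, under A\ref{a1}, every possibly randomized
algorithm $\A$ in the fresh gradient setting satisfies the following, for every
$x_0\in\X$.
\begin{enumerate}[label=(\roman*)]
\item For any norm and any convex body $\X$, $\mu_\A\ge c(d+MD)$.
\item For the $\ell_p$ norm and the $\ell_p$ ball of radius $R$,
$\mu_\A\ge c(d+\kappa_{p,d}MR)$.
\end{enumerate}
This holds even for costs that are nonnegative, convex and $M$-smooth on $\R^d$
and vanish somewhere in $\X$.
\end{theorem}

The smoothness term uses functions that agree to first order at the query point
but have different minimizers, an idea from \cite{shah}. We arrange for this
ambiguity to occur wherever the query is made. We then repeat it in
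$\Omega(\kappa_{p,d})$ directions, while the offline optimum moves only once. See
Appendix~\ref{app:lb}.

On the line, knowing $M$ lets us replace the tangent by a tighter lower
approximation. This improves \eqref{eq:old} for every $M$.

\begin{theorem}\label{thm:line}
Let $\X=[0,1]$, and assume A\ref{a1} and $\min_\X f_t=0$ for all $t$. In the
fresh gradient setting, a deterministic algorithm $\A$ that knows $M$ achieves
\[
\mu_\A\le2+(3-2\sqrt2)M<2+0.172M.
\]
\end{theorem}
The algorithm and its analysis are in Appendix~\ref{app:line}.

\section{Stale Gradient Setting}
Here $x_t$ is chosen before anything about $f_t$ is known, so the slope of $f_t$
must be restricted.
\begin{assumption}\label{a2}
For some $L\ge0$, $\|\nabla f_t(x)\|_*\le L+\sqrt{2Mf_t(x)}$ for all $t$ and
$x\in\X$.
\end{assumption}
This covers the $L$-Lipschitz costs of \cite{shah}. It holds with $L=0$ if $f_t$
is nonnegative and $M$-smooth on $\R^d$. Indeed, a steepest descent step of length
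$\|\nabla f_t(x)\|_*/M$ then lowers $f_t$ by at least
$\|\nabla f_t(x)\|_*^2/(2M)$.

We play $x_t=z_{t-1}$. When the value and gradient at $x_t$ arrive, we give RSP
the function $\ell_t=\bar f_t(\cdot\,;x_t)_+$.

\begin{theorem}\label{thm:stale}
Under A\ref{a1} and A\ref{a2}, in the stale gradient setting,
\[
\mu_{\mathrm{RSP}}\le3d(1+2L)+\max\{3,\ 12MG\}.
\]
\end{theorem}
On $[0,1]$ this is linear in $M+L$, as in \cite{shah}. For $L=0$, the whole cost
of the delay is charged to the hitting costs and the squared steps. The proof is
in Appendix~\ref{app:stale}.

\subsection{Lower Bound on the Competitive Ratio}
The proof of Theorem~\ref{thm:lb} also covers the stale setting, and its costs
satisfy A\ref{a2} with $L=0$. For $L=0$, the optimal ratio is therefore again
$\Theta(d+MD)$ on Euclidean bodies and $\Theta(d+\kappa_{p,d}MR)$ on $\ell_p$
balls. We make no optimality claim about the dependence on $L$.

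\section{Multiple Gradient Setting}
With $k$ queries, we run $k$ steps of RSP per round and combine them by the
averaging rule of accelerated gradient methods \cite{nesterov,tseng}. Let
\[
a_j=\frac{2j}{k(k+1)},\qquad A_j=a_1+\dots+a_j,
\]
so that $A_0=0$ and $A_k=1$. In round $t$, write $z^j=z_{(t-1)k+j}$ and set
$u_0=z^0$. For $j=1,\dots,k$:
\begin{enumerate}
\item query $f_t$ at $q_j=(A_{j-1}u_{j-1}+a_jz^{j-1})/A_j$;
\item give RSP the function $\ell_{(t-1)k+j}=a_j\,\bar f_t(\cdot\,;q_j)_+$ and
receive $z^j$;
\item set $u_j=(A_{j-1}u_{j-1}+a_jz^j)/A_j$.
\end{enumerate}
Then play $x_t=u_k$. RSP is never restarted, and $k=1$ gives the algorithm of
Theorem~\ref{thm:ub}.

\begin{theorem}\label{thm:multi}
Under A\ref{a1}, with $k$ gradients per round and in any norm,
\[
\mu_{\mathrm{RSP}}\le3d+\max\Big\{\frac32,\ \frac{12MG}{(k+1)^2}\Big\}.
\]
If the norm is Euclidean, $\X$ is the ball of radius $R$ about $x_0$, and $k<d$,
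then every deterministic algorithm has $\mu_\A=\Omega(d+MR/k^2)$.
\end{theorem}
Thus $\lceil\sqrt{MG/d}\,\rceil$ gradients per round suffice for the
full-information order $\Theta(d)$. The proof is in Appendix~\ref{app:multi}.

\section{Conclusions}
We have determined the order of the optimal competitive ratio of OCO-S with one
gradient of a smooth cost per round, on all Euclidean bodies and all $\ell_p$
balls. In Euclidean space, the price of dimension and the price of limited
information add. In $\ell_\infty$ they necessarily multiply. Our results concern
information rather than running time, since RSP stores a work function and
evaluates a $d$-dimensional integral. We have not treated noisy gradients, and
the exact coefficient of $M$ remains open even for $d=1$.

\appendices
\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}
Write $r_n=\|z_n-z_{n-1}\|$. The following lemma underlies all our upper bounds.
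It holds for every input sequence, so $\ell_n$ may depend on earlier outputs.

\begin{lemma}\label{lem:main}
Let $y_0=x_0$ and $y_1,\dots,y_N\in\X$, and put
$C=\sum_{n=1}^N(\ell_n(y_n)+\|y_n-y_{n-1}\|)$. Then RSP($\varepsilon$) satisfies
\begin{align}
\sum_{n=1}^N\Big(\ell_n(z_n)+\frac\lambda2r_n^2\Big)&\le(2-\varepsilon)\,C,
\label{eq:hit}\\
\sum_{n=1}^Nr_n&\le\frac d\varepsilon(2-\varepsilon)\,C.\label{eq:move}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Step 1: the potential.}
Each $W_n$ is convex, being a partial minimum of a jointly convex function. It is
$1$-Lipschitz, being a minimum of $1$-Lipschitz functions. Moreover,
\begin{equation}\label{eq:W}
W_{n-1}\le W_n\le W_{n-1}+\ell_n .
\end{equation}
The first inequality uses $\ell_n\ge0$ and the Lipschitz property, and the second
takes $y=x$ in line 4. Hence
$W_n(y_n)\le W_{n-1}(y_{n-1})+\|y_n-y_{n-1}\|+\ell_n(y_n)$, and so
$W_N(y_N)\le C$.

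For $v\in\R^d$, define
\[
F_n^v(x)=W_n(x)+\lambda\psi(x)-\ip{v}{x-x_0},\qquad
\Phi_n(v)=\min_\X F_n^v,\qquad \Delta_n=\Phi_n-\Phi_{n-1}.
\]
By \eqref{eq:W}, $\Delta_n\ge0$. The function $\Phi_n$ is concave and Lipschitz,
and $x_0-z$ is a supergradient at $v$ for every minimizer $z$ of $F_n^v$. Since
$\Phi_n$ is differentiable almost everywhere, for almost every $v$ the minimizer
is unique and
\begin{equation}\label{eq:grad}
z_n(v)=x_0-\nabla\Phi_n(v).
\end{equation}

The function $F_n^v-W_n$ has Lipschitz constant at most $1-\varepsilon+\|v\|_*$.
This is at most $1$ on $B$, and less than $1$ in the interior of $B$. Therefore
$\Phi_0(v)=\lambda\psi(x_0)$ on $B$, and $z_0(v)=x_0$ in the interior. Evaluating
$F_N^v$ at $y_N$ and using $\|y_N-x_0\|\le C$ gives
\[
\sum_n\Delta_n(v)\le C+(1-\varepsilon)C-\ip{v}{y_N-x_0},\qquad v\in B.
\]
So for every probability measure $\nu$ on $B$ that is symmetric about the origin,
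\begin{equation}\label{eq:budget}
\sum_n\int\Delta_n\,\mathrm d\nu\le(2-\varepsilon)C.
\end{equation}

\textbf{Step 2: hitting costs and squared steps.}
Let $v$ be interior to $B$ and let $z=z_n(v)$. Let $y$ attain the minimum defining
$W_n(z)$. By \eqref{eq:W},
\[
W_n(y)\le W_{n-1}(y)+\ell_n(y)=W_n(z)-\|z-y\|.
\]
Since $F_n^v-W_n$ has Lipschitz constant less than $1$, $y\ne z$ would give
$F_n^v(y)<F_n^v(z)$. Thus $y=z$, which means $W_n(z)=W_{n-1}(z)+\ell_n(z)$. It
follows that
\[
\Delta_n(v)=\ell_n(z)+F_{n-1}^v(z)-F_{n-1}^v(z_{n-1}(v))
\ge\ell_n(z_n(v))+\frac\lambda2\|z_n(v)-z_{n-1}(v)\|^2,
\]
because $F_{n-1}^v$ is $\lambda$-strongly convex and is minimized at
$z_{n-1}(v)$. Averaging over uniform $v\in B$, Jensen's inequality gives
$\E\Delta_n(v)\ge\ell_n(z_n)+\frac\lambda2r_n^2$. Now \eqref{eq:budget} yields
\eqref{eq:hit}.

\textbf{Step 3: movement.}
This step follows \cite{sellke}. Let $\xi(\theta)$ be the outward Euclidean unit
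normal of $B$, defined at almost every $\theta\in\partial B$, and let
$\mathrm dS$ be surface measure (counting measure if $d=1$). Then
\[
\ip{\theta}{\xi(\theta)}=\max_{v\in B}\ip{v}{\xi(\theta)}
=\varepsilon\|\xi(\theta)\|.
\]
The measure
$\mathrm d\nu=\ip{\theta}{\xi(\theta)}\,\mathrm dS/(d\operatorname{vol}B)$ is
symmetric. It has total mass one, by the divergence theorem for the field
$\theta\mapsto\theta$. By \eqref{eq:grad} and the divergence theorem for the
Lipschitz function $\Delta_n\ge0$,
\[
r_n=\frac1{\operatorname{vol}B}\Big\|\int_B\nabla\Delta_n\,\mathrm dv\Big\|
=\frac1{\operatorname{vol}B}\Big\|\int_{\partial B}\Delta_n\,\xi\,\mathrm dS\Big\|
\le\frac d\varepsilon\int\Delta_n\,\mathrm d\nu .
\]
Summing and applying \eqref{eq:budget} proves \eqref{eq:move}.
\end{proof}

For $\varepsilon=1/2$, the lemma reads
\begin{equation}\label{eq:half}
\sum_nr_n\le3d\,C,\qquad
\sum_n\Big(\ell_n(z_n)+\frac{r_n^2}{4G}\Big)\le\frac32C.
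\end{equation}
In the fresh setting $0\le\ell_t\le f_t$, so taking $(y_t)$ to be the optimal
actions gives $C\le C_\OPT$. By A\ref{a1},
\[
f_t(x_t)\le\ell_t(z_t)+\frac M2r_t^2
\le\max\{1,2MG\}\Big(\ell_t(z_t)+\frac{r_t^2}{4G}\Big).
\]
Adding the switching costs and using \eqref{eq:half} gives the stated ratio.

It remains to choose $\psi$ on the $\ell_p$ ball of radius $R$, centered at the
origin.

\textbf{Case 1: $p\ge2$.} Take $\psi(x)=\frac12\|x\|_2^2$. Since
$\|x\|_p\le\|x\|_2\le d^{1/2-1/p}\|x\|_p$, it is $1$-strongly convex and
$d^{1-2/p}R$-Lipschitz in $\ell_p$.

\textbf{Case 2: $p<2$.} For $1<q\le2$, the function $\|x\|_q^2/(2(q-1))$ is
$1$-strongly convex in $\ell_q$ \cite{bcl}, \cite[Lemma~17]{ss}. Take
\[
q=\max\Big\{p,\ 1+\frac1{\ln(ed)}\Big\},\qquad
\psi(x)=\frac{d^{2/p-2/q}\,\|x\|_q^2}{2(q-1)}.
\]
Since $\|x\|_q\le\|x\|_p\le d^{1/p-1/q}\|x\|_q$, this function is $1$-strongly
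convex in $\ell_p$ with $G\le d^{2/p-2/q}R/(q-1)$. Here
$1/(q-1)=\kappa_{p,d}$. The power of $d$ equals $1$ if $q=p$, and is otherwise at
most $d^{2(q-1)}\le e^2$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
We bound $\mu_\A$ by each of the two terms separately, and then average the
bounds.

\subsection{The dimension term}
In convex body chasing, nonempty closed convex sets $S_1,S_2,\ldots$ arrive
online. The algorithm must move into each one, and pays its movement. We use
\cite[Theorem~1]{christianson}: \emph{there is a universal $c_0>0$ such that, for
every $d\ge2$ and every norm on $\R^d$, every convex body chasing algorithm has
competitive ratio (with no additive constant) at least $c_0d$.} We may assume
$c_0\le1$.

\begin{lemma}\label{lem:dim}
For any norm, body $\X$, start $x_0$ and $M>0$, every possibly randomized
algorithm has $\mu_\A\ge c_0d/12$, even if it sees all of $f_t$ before acting.
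\end{lemma}
\begin{proof}
Let $\mu=\mu_\A<\infty$. As $\mu\ge1$, we may assume $d\ge2$. With full
information, we can replace each action by its expectation, which does not
increase the convex cost \eqref{eq:cost}. So we may assume $\A$ is deterministic.
We turn $\A$ into a $12\mu$-competitive body chaser.

\textbf{Step 1: requests inside $\X$.}
Choose $\gamma>0$ so small that $\gamma\operatorname{dist}_2(\cdot,S)^2$ is
$M$-smooth on $\R^d$ in $\|\cdot\|$ for every closed convex $S\ne\emptyset$. This
is possible since it is $2\gamma$-smooth in the Euclidean norm.

On a request $S_j\subset\X$, give $\A$ the cost
$\gamma\operatorname{dist}_2(\cdot,S_j)^2$ repeatedly, until its action is within
$2^{-j}$ of $S_j$. Then answer with a nearest point of $S_j$.

For a request sequence $\sigma$, let $P(\sigma)$ be this chaser's movement and
$P^*(\sigma)$ the offline optimum. The optimal chasing path pays no hitting cost,
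so the cost of $\A$ never exceeds $\mu P^*(\sigma)$. Each unsuccessful repetition
for $S_j$ costs at least a fixed positive amount, so the repetitions stop. The
triangle inequality gives $P(\sigma)\le\mu P^*(\sigma)+2$.

\textbf{Step 2: a chaser for a ball.}
Fix a closed ball in $\X$ with center $o$ and radius $r>0$. Among sequences ending
with the request $\{o\}$, the quantity $\mu P^*-P$ is bounded below by $-2$.
Choose such a sequence $\sigma_0$ for which it is within $r$ of its infimum.

Let $\tau$ be requests in the ball that can be served from $o$ by a path of length
at most $r$, and put $\sigma=(\sigma_0,\tau,\{o\})$. Then
\[
P(\sigma)-P(\sigma_0)\le\mu\big(P^*(\sigma)-P^*(\sigma_0)\big)+r
\le2\mu r+r\le3\mu r.
\]
So, after simulating $\sigma_0$, the chaser serves any such $\tau$ online and
returns to $o$ at cost at most $3\mu r$. By translation and scaling, we have such
a chaser for the ball of any radius $s$ about the origin, with cost at most
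$3\mu s$.

\textbf{Step 3: doubling.}
Consider arbitrary requests in $\R^d$, starting from the origin. Let $P_j^*$ be
the optimum for the first $j$ requests. Stay at the origin while $P_j^*=0$.

For each $s\in\{2^i:i\in\mathbb Z\}$, the indices with $s/2<P_j^*\le s$ form a
phase. During it, intersect the requests with the ball of radius $s$ and use a new
copy of the chaser from Step 2. An optimal path up to any index in the phase has
length at most $s$, so it stays in that ball. Hence the intersections are nonempty
and Step 2 applies. The phase costs at most $3\mu s$, including the return to the
origin.

The scales used up to request $j$ sum to at most $4P_j^*$. The chaser is therefore
$12\mu$-competitive, and $12\mu\ge c_0d$.
\end{proof}

\subsection{The smoothness term}
Define
\[
h_2(s)=\begin{cases}\frac32-s,&s\le1,\\ \frac12(s-2)^2,&s\ge1,\end{cases}
\qquad
h_3(s)=\begin{cases}\frac32-s,&s\le0,\\ \frac16(s-3)^2,&s\ge0,\end{cases}
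\]
and $h_{-b}(s)=h_b(-s)$. For $b\in J=\{\pm2,\pm3\}$, the function $h_b$ is
nonnegative, convex and $1$-smooth, and $h_b(b)=0$. The functions $h_2$ and $h_3$
have equal values and derivatives on $(-\infty,0]$. Their sum is minimized at
$s=9/4$, so
\begin{equation}\label{eq:gap}
h_2(s)+h_3(s)\ge1/8\qquad\text{for all }s.
\end{equation}
If $\|w\|_*\le1$ and $\rho>0$, then $x\mapsto M\rho^2h_b(\ip{w}{x}/\rho)$ is
$M$-smooth on $\R^d$.

\textbf{Part (i).}
Choose $y\in\X$ with $3\rho:=\|y-x_0\|\ge D/2$. Choose $w$ with $\|w\|_*=1$ and
$\ip{w}{y-x_0}=3\rho$. Let $T=1$ and
\[
f_1(x)=M\rho^2h_b(\ip{w}{x-x_0}/\rho),
\]
with $b$ uniform in $\{2,3\}$. The cost vanishes at $x_0+\frac b3(y-x_0)\in\X$,
so $C_\OPT\le3\rho$. The observation does not depend on $b$, so \eqref{eq:gap}
gives an expected hitting cost of at least $M\rho^2/16$. Hence
$\mu_\A\ge M\rho/48\ge MD/288$.

\textbf{Part (ii).}
Center the ball at the origin. Suppose that $w_1,\dots,w_T$ have dual norm at most
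one, and that
\begin{equation}\label{eq:shatter}
\text{for each }b\in J^T\text{ there is }y\in\X\text{ with }
\ip{w_t}{y}=\rho b_t\text{ for all }t.
\end{equation}
Draw $b$ uniformly from $J^T$ and let $f_t(x)=M\rho^2h_{b_t}(\ip{w_t}{x}/\rho)$.
Moving once to $y$ shows that $C_\OPT\le2R$.

Condition on $b_1,\dots,b_{t-1}$ and on the algorithm's random choices. If
$\ip{w_t}{x_{t-1}}\le0$, then $b_t=2$ and $b_t=3$ give the same observation, and
hence the same $x_t$. Otherwise this is true of $b_t=-2$ and $b_t=-3$. (In the
stale setting, $x_t$ does not depend on $b_t$ at all.) By \eqref{eq:gap}, each
round has expected hitting cost at least $M\rho^2/32$. Therefore
\begin{equation}\label{eq:lbT}
\mu_\A\ge\frac{TM\rho^2}{64R}.
\end{equation}

\textbf{Case 1: $p\ge2$.} Take $T=d$, let $w_t$ be the $t$-th basis vector, and
let $\rho=R/(3d^{1/p})$. The point $y=\rho b$ satisfies \eqref{eq:shatter}, so
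$\mu_\A\ge d^{1-2/p}MR/576$.

\textbf{Case 2: $p<2$.} If $d\le3$, then $\kappa_{p,d}<3$ and part (i) suffices.
Otherwise, let $p'=p/(p-1)$ and $T=\lfloor\min\{p',\log_4d\}\rfloor\ge1$. Index
$4^T$ of the coordinates by $J^T$. Let $w_t$ have entry $b_t/12$ in coordinate
$b$, and zero in the unindexed coordinates. Then
$\|w_t\|_{p'}\le\frac14\cdot4^{T/p'}\le1$.

Condition \eqref{eq:shatter} holds with $\rho=R/12$, by taking $y$ to be $R$ times
the basis vector of coordinate $b$. Finally, $\lfloor p'\rfloor\ge1/(p-1)$, and
$\ln(ed)\le4\lfloor\log_4d\rfloor$ for $d\ge4$. So $T\ge\kappa_{p,d}/4$, and
\eqref{eq:lbT} gives $\mu_\A=\Omega(\kappa_{p,d}MR)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:line}}\label{app:line}
We first construct a function $\ell_t$ and an interval $I_t$ from the observation.
If $f_t(x_{t-1})=0$, let $\ell_t=0$ and $I_t=\{x_{t-1}\}$.

Otherwise $f_t'(x_{t-1})\ne0$. Use a coordinate $u$ with origin at $x_{t-1}$,
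oriented so that $f=f_t$ has $f'(0)<0$. Let $E\le1$ be the right endpoint of the
domain in this coordinate. All zeros of $f$ lie in $(0,E]$. By A\ref{a1}, $f'$ is
nondecreasing and $M$-Lipschitz. For $b\in[0,E]$, define
\[
P_b(u)=f(0)+f'(0)u+\tfrac M2(u-b)_+^2 .
\]
On $[0,E]$ we have $P_E\le f\le P_0$ and $\min f=0$. By continuity, some $b$ has
$\min_{[0,E]}P_b=0$. Take the largest such $b$, and let $a>0$ be the smallest zero
of $P_b$ in $[0,E]$. Set
\[
\ell_t(u)=\begin{cases}P_b(u),&u\le a,\\0,&u\ge a,\end{cases}
\qquad I_t=[0,a].
\]
These depend only on the observation, the domain and $M$.

\begin{lemma}\label{lem:line}
The function $\ell_t$ is convex and satisfies $0\le\ell_t\le f_t$. For $x\in I_t$,
\[
f_t(x)\le\ell_t(x)+(3-2\sqrt2)M\,|x-x_{t-1}|.
\]
\end{lemma}
\begin{proof}
The case $f_t(x_{t-1})=0$ is trivial. Otherwise, since $a>0$ minimizes $P_b$ on
$[0,E]$, we have $P_b'(a)\le0$, with equality if $a<E$. It follows that $b\le a$.
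It also follows that, on the domain, $\ell_t$ is nonnegative, nonincreasing and
convex, with an $M$-Lipschitz derivative.

Let $g=f-\ell_t$. For $u\le b$, $g(u)\ge0$ because $\ell_t$ is the tangent there.
For $u\ge a$, $g(u)=f(u)\ge0$. On $[b,a]$, $g$ is concave and nonnegative at both
ends. Hence $\ell_t\le f$.

Let $y$ be a zero of $f$. Then $\ell_t(y)=0$, so $a\le y\le1$ and $g(y)=0$. Also
$g(0)=g'(0)=0$. The derivative $g'$ is $M$-Lipschitz, being a difference of two
nondecreasing $M$-Lipschitz functions. Put
\[
m=(1-1/\sqrt2)\,y,\qquad Q(u)=M\big(u^2/2-(u-m)_+^2\big),
\]
so that $Q(y)=0$. On $[0,m]$, $g(u)\le Mu^2/2=Q(u)$. On $[m,y]$, $Q''=-M$, so
$g-Q$ is convex there, and it is nonpositive at both ends. Thus $g\le Q$ on
$[0,y]$.

For $0<u\le m$, $Q(u)/u\le Mm/2$. For $u\ge m$,
\[
\frac{Q(u)}u=M\Big(2m-\frac u2-\frac{m^2}u\Big)\le(2-\sqrt2)Mm.
\]
In both cases $Q(u)/u\le(2-\sqrt2)Mm=(3-2\sqrt2)My$, and $y\le1$.
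\end{proof}

The algorithm gives $\ell_t$ to RSP($1$) and plays the point $x_t$ of $I_t$
nearest to $z_t$. Lemma~\ref{lem:main} with $d=\varepsilon=1$ gives
\[
\sum_t\ell_t(z_t)\le C_\OPT,\qquad\sum_tr_t\le C_\OPT.
\]
In the coordinate $u$, $\ell_t$ is nonincreasing and vanishes from $a$ onward, so
$\ell_t(x_t)\le\ell_t(z_t)$. Since $x_{t-1}\in I_t$, the point $x_t$ lies between
$x_{t-1}$ and $z_t$. Therefore
\[
|x_t-x_{t-1}|+|z_t-x_t|=|z_t-x_{t-1}|\le r_t+|z_{t-1}-x_{t-1}|.
\]
This telescopes to $\sum_t|x_t-x_{t-1}|\le C_\OPT$. By Lemma~\ref{lem:line},
\[
C_\A\le\sum_t\ell_t(x_t)+\big(1+(3-2\sqrt2)M\big)\sum_t|x_t-x_{t-1}|
\le\big(2+(3-2\sqrt2)M\big)C_\OPT.
\]
\hfill$\square$

\section{Proof of Theorem~\ref{thm:stale}}\label{app:stale}
For the analysis, give RSP the last function $\ell_T$ as well. Again
$0\le\ell_t\le f_t$, so \eqref{eq:half} holds with $C\le C_\OPT$. Since
$x_t=z_{t-1}$,
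\begin{align*}
f_t(x_t)&\stackrel{(a)}\le\ell_t(z_t)+\|\nabla f_t(x_t)\|_*\,r_t\\
&\stackrel{(b)}\le\ell_t(z_t)+Lr_t+\tfrac12f_t(x_t)+Mr_t^2,
\end{align*}
where (a) uses $\ell_t(z_t)\ge\bar f_t(z_t;x_t)$, and (b) uses A\ref{a2} and the
AM--GM inequality. Rearranging,
\[
f_t(x_t)\le2Lr_t+\max\{2,8MG\}\Big(\ell_t(z_t)+\frac{r_t^2}{4G}\Big).
\]
The total switching cost is $\sum_{t<T}r_t$. Summing and applying \eqref{eq:half}
proves the theorem. \hfill$\square$

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}
\subsection{Upper bound}
The $k$ functions given to RSP in round $t$ sum to at most $f_t$. Let the
comparator in Lemma~\ref{lem:main} stay at the optimal action of round $t$ during
these $k$ steps. Then \eqref{eq:half} holds with $C\le C_\OPT$.

Fix $t$ and $j$, and let $n=(t-1)k+j$. We have $\|u_j-q_j\|=a_jr_n/A_j$ and
\[
\frac{a_j^2}{A_j}=\frac{4j}{(j+1)k(k+1)}\le\frac4{(k+1)^2}.
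\]
Using smoothness, the fact that $\bar f_t(\cdot\,;q_j)$ is affine, and then
convexity,
\begin{align*}
A_jf_t(u_j)&\le A_{j-1}\bar f_t(u_{j-1};q_j)+a_j\bar f_t(z^j;q_j)
+\frac{Ma_j^2}{2A_j}r_n^2\\
&\le A_{j-1}f_t(u_{j-1})+\ell_n(z_n)+\frac{2M}{(k+1)^2}r_n^2 .
\end{align*}
Summing over $j$ and $t$ and using \eqref{eq:half},
\[
\sum_tf_t(x_t)\le\max\Big\{1,\frac{8MG}{(k+1)^2}\Big\}\cdot\frac32C_\OPT.
\]

Put $z_n=x_0$ for $n\le0$. Then $x_t=\sum_ja_jz_{(t-1)k+j}$ for all $t\ge0$, so
\[
\sum_t\|x_t-x_{t-1}\|\le\sum_ja_j\sum_t\|z_{(t-1)k+j}-z_{(t-2)k+j}\|
\le\sum_nr_n\le3d\,C_\OPT.
\]
Adding the two estimates gives the upper bound.

\subsection{Lower bound}
Lemma~\ref{lem:dim} gives $\Omega(d)$. For the other term, we take $T=1$ and use
the smoothed resisting oracle of \cite{gn}, truncated so that the minimum is zero.
Translate so that $x_0=0$, and set
\[
m=k+1\le d,\qquad a=R/\sqrt m,\qquad\delta=a/(2m),\qquad\gamma=M\delta/2.
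\]
Let $q_1,\dots,q_k$ be the queries and let $q_m=x_1$ be the action. When $q_j$ is
announced, choose a previously unused coordinate in which $q_j$ is largest in
absolute value. Let $w_j$ be its basis vector, signed so that
$\ip{w_j}{q_j}\ge0$. Define
\[
\varphi_j(x)=\gamma\Big(\max_{i\le j}\big(\ip{w_i}{x}+a-i\delta\big)\Big)_+,
\qquad
g_j(x)=\min_{z\in\R^d}\Big\{\varphi_j(z)+\frac M2\|z-x\|_2^2\Big\}.
\]
For $j\le k$, answer query $q_j$ using $g_j$. The actual cost is $f_1=g_m$.

The Moreau envelope $g_j$ is nonnegative, convex and $M$-smooth. Its gradient at
$x$ is $M(x-z)$, where $z$ is the minimizer above. As $\varphi_j$ is
$\gamma$-Lipschitz, $\|z-x\|_2\le\gamma/M=\delta/2$. So the value and gradient at
$x$ are determined by $\varphi_j$ on the ball of radius $\delta/2$ about $x$.

For $i>j$, the choice of $w_j$ gives $\ip{w_i-w_j}{q_j}\le0$. Hence
$\ip{w_i-w_j}{z}\le\delta/\sqrt2<(i-j)\delta$ whenever
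$\|z-q_j\|_2\le\delta/2$. Thus $\varphi_m=\varphi_j$ on that ball, and every
answer is consistent with $f_1$.

The point $y=-a\sum_iw_i$ has norm $R$ and $f_1(y)=0$, so $C_\OPT\le R$. On the
ball of radius $\delta/2$ about $x_1$, we have
$\varphi_m\ge\gamma(a-m\delta-\delta/2)\ge\gamma a/4$. Therefore
\[
f_1(x_1)\ge\frac{\gamma a}4=\frac{MR^2}{16m^2},\qquad\text{and so}\qquad
\mu_\A\ge\frac{MR}{16(k+1)^2}.
\]
\hfill$\square$

\end{document}
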